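# Learning Mixture Models under Noise of Bounded 2-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the span of the means of a mixture of $k$ spherical Gaussians in $\mathbb R^n$ can be found when an adversary adds a matrix of 2-norm $\rho\sqrt m$ to the $m$ samples. Spectral projection misses the means by a squared distance of order $\rho^2k+\rho k$, which is optimal for general weakly isotropic mixtures. For Gaussians the optimum is $\rho^2k+\log(1+\rho k)$. Between the two there is a sharp tradeoff. With about $n^s$ samples, a convex program achieves $\rho^2k+(\rho k)^{1/s}$ in polynomial time, and an efficient statistical query algorithm needs about $n^{s+1}$ samples to do better. We also show that the separation needed to classify the samples is $\Theta(\rho\sqrt k+\sqrt{\log k})$.

## 1 Introduction

A standard first step in learning a mixture of distributions is to project the samples to their top singular vectors. Vempala and Wang [22] justified this step for *weakly isotropic* components, those whose covariance is a multiple of the identity: the top $k$ singular vectors nearly span the means. In their closing remarks they observe that the step survives corruption by a matrix of bounded 2-norm. They do not ask whether it is the right response to such corruption. That is the subject of this paper.

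The model is as follows. The rows of $A\in\mathbb R^{m\times n}$ are drawn independently from a mixture of Gaussians $N(\mu_i,\sigma_i^2I)$, $1\le i\le k$, with weights $w_i\ge w_{\min}$. The variances are unknown, and we scale so that all $\sigma_i\le1$. An adversary inspects $A$ and hands us
$$B=A+E,\qquad \|E\|_{\rm op}\le\rho\sqrt m, \tag{1}$$
where $\rho$ is known. So the root mean square displacement is at most $\rho$ along each direction, although every sample may move as far as $\rho\sqrt n$. As in [22], we judge a subspace $V$ by
$$\operatorname{loss}(V)=\sum_{i=1}^k w_i\operatorname{dist}(\mu_i,V)^2 .$$
We want a subspace of small loss whose dimension does not depend on $n$, and then a classification of the samples.

### 1.1 Previous work

Take the weights to be equal. Without noise, the algorithm of [22] needs a separation of about $k^{1/4}$ between the means. Higher moments reduce this to $k^\epsilon$ in polynomial time and to $O(\sqrt{\log k})$ in quasi-polynomial time [9, 14, 16]. For equal variances, Li and Liu [19] reach $(\log k)^{1/2+\epsilon}$ in polynomial time; see also [6]. Some of these algorithms tolerate outliers, but they rely on the higher moments of the remaining samples, and (1) does not preserve these.

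Guarantees stated in terms of the spectral norm [17, 2] do apply under (1). Projection followed by $k$-means classifies most samples at separation $O((1+\rho)\sqrt k)$. This bound does not improve as $\rho$ tends to zero.

The closest noise model that we know of is that of Pittas and Pensia [20]. They bound the average displacement along every direction and estimate a single distribution. Perturbations of each sample in a fixed norm have been studied for sparse PCA [10], and for low-rank approximation and clustering [1].

We borrow several tools. The semidefinite relaxation of the $2\to t$ norm was analyzed by Barak et al. [3]. Kothari and Steinhardt [16], building on [5], used such a norm in a convex program and alternated it with clustering. Relaxing a projection to a matrix of bounded trace is standard in robust subspace fitting [18]. Hiding a moment-matching distribution in a random subspace is the method of [8, 7].

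### 1.2 Our results

Spectral projection has loss
$$O(\rho^2k+\rho k). \tag{2}$$
If the components are only known to be weakly isotropic, no algorithm does better (Proposition 1, Theorem 3). For Gaussians, the best possible loss is
$$\Theta\big(\rho^2k+\log(1+\rho k)\big) \tag{3}$$
(Corollary 1, Theorem 3). The two rates agree outside the range $1/k\le\rho\le1/2$.

Our main result describes the cost of passing from (2) to (3) within this range. Fix an integer $s\ge1$, and ignore factors polynomial in $k$, $1/w_{\min}$ and $\log n$ in the sample size. With $n^s$ samples, a polynomial-time algorithm has loss
$$O\big(\rho^2k+(\rho k)^{1/s}\big) \tag{4}$$
(Theorem 1). No efficient statistical query algorithm improves on (4) with fewer than $n^{s+1}$ samples (Theorems 3 and 4). In that model, spectral projection is therefore optimal until the sample size is quadratic in $n$.

For equal weights, we can classify 99% of the samples at separation
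$$|\mu_i-\mu_j|\ge C\big(\rho\sqrt k+\sqrt{\log k}\big), \tag{5}$$
and both terms are necessary (Corollary 2).

For example, let $\rho=k^{-1/2}$. The spectral norm guarantees require separation $k^{1/2}$, and spectral projection can lose every mean at separation of order $k^{1/4}$. We need $k^{1/8}$ with $n^2$ samples, $k^{1/12}$ with $n^3$ samples, and $\sqrt{\log k}$ with quasi-polynomially many.

## 2 The Higher-Moment Algorithm

We write $|\cdot|$ for Euclidean length and normalize all sums over samples. For $f\in\mathbb R^m$ and matrices $Z,Z'$ with $m$ rows, put
$$\|f\|_p^p=\frac1m\sum_j|f_j|^p,\quad \|Z\|_{2\to p}=\max_{|v|=1}\|Zv\|_p,\quad \langle Z,Z'\rangle=\frac1m\sum_jZ_j\cdot Z'_j,\quad \|Z\|_F^2=\langle Z,Z\rangle .$$
Thus (1) reads $\|E\|_{2\to2}\le\rho$.

Write $A=M+G$. If sample $j$ comes from component $i$, then $M_j=\mu_i$ and $G_j=\sigma_ig_j$, where $g_j$ is a standard Gaussian vector. For even $t$, let $\kappa_t\le t^{t/2}$ be the $t$'th moment of $N(0,1)$. We assume $n\ge k\ge4$. The letters $C,c$ denote absolute constants unless stated otherwise.

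Let $t=2s$. Call a linear functional $\Lambda$ on forms of degree $t$ in $v$ *admissible* if $\Lambda(|v|^t)=1$ and $\Lambda(p^2)\ge0$ for every form $p$ of degree $s$. Define
$$\|Z\|_{(t)}=\max_{\Lambda\text{ admissible}}\Big(\frac1m\sum_j\Lambda\big((Z_j\cdot v)^t\big)\Big)^{1/t}.$$
Evaluation at a unit vector is admissible, so $\|Z\|_{2\to t}\le\|Z\|_{(t)}$.

The function $x\mapsto\Lambda((x\cdot v)^t)$ is nonnegative, even and homogeneous. It is also convex, since its second derivative along $u$ is $t(t-1)\Lambda\big(((x\cdot v)^{s-1}(u\cdot v))^2\big)\ge0$. Hence $\|\cdot\|_{(t)}$ is a norm. It is computed by a semidefinite program of size $n^{O(s)}$.

**Algorithm.**

1. To within an additive error $\rho$, minimize $\|B(I-Q)-F\|_{(t)}$ subject to
$$0\preceq Q\preceq I,\qquad \operatorname{tr}Q\le k,\qquad \|F\|_{2\to2}\le\rho .$$
2. Let $V$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $\rho$.
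3. Project the samples to $V$ and classify them there.

Here $Q$ stands for the projection to the span of the means, and $F$ stands for the noise. Step 1 is convex. The ellipsoid method [12] solves it in time polynomial in $m$, $n^s$ and the bit length of the input (we suppress the last of these). The trace bound gives $\dim V\le k/\rho$. Step 3 is described in Section 5.

## 3 The Expected Moments

We begin with what second moments can do.

**Proposition 1.** *Let $X$ be drawn from a mixture of $k$ weakly isotropic distributions with variances at most 1, and let $\beta=\min\{\rho,1/2\}$. Suppose that $\|Av\|_2^2$ is within a factor $1\pm\beta$ of $\mathrm E(X\cdot v)^2$ for every $v$. Then the span $V$ of the top $k$ right singular vectors of $B$ has loss $O(\rho k+\rho^2k)$.*

The hypothesis holds with probability tending to 1 as $m$ grows. For Gaussians, $O(n/(\beta^2w_{\min}))$ samples suffice.

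*Proof.* Put $\bar\sigma^2=\sum_iw_i\sigma_i^2\le1$, so that $\mathrm E(X\cdot v)^2=\bar\sigma^2+\sum_iw_i(\mu_i\cdot v)^2$ for unit $v$. If $v$ is orthogonal to the means, then $\|Bv\|_2\le\sqrt{1+\beta}\,\bar\sigma+\rho$. By the min-max principle, the same bound holds for unit $v\perp V$. For such $v$,
$$(1-\beta)\Big(\bar\sigma^2+\sum_iw_i(\mu_i\cdot v)^2\Big)\le\big(\sqrt{1+\beta}\,\bar\sigma+2\rho\big)^2 .$$
So $w_i\operatorname{dist}(\mu_i,V)^2=O(\rho+\rho^2)$ for each $i$. □

The term $\rho k$ occurs even for Gaussians. Let $k=2d$, $n\ge2k$ and $\rho\le1$. Take equal weights, unit variances and means $\pm\Delta u_1,\dots,\pm\Delta u_d$, where the $u_i$ are orthonormal and $\Delta^2=\rho d/4$. The adversary shrinks the span of the means by the factor $1-\rho/4$. The variance there becomes $(1+\rho/4)(1-\rho/4)^2<1$. As $m\to\infty$, the top singular vectors become orthogonal to every mean, and the loss tends to $\rho k/8$.

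In this example, a component of weight $w$ at distance $\Delta$ adds only $w\Delta^2$ to the second moment, and shrinking the other components cancels it. The same component adds at least $w\Delta^t$ to the $t$'th moment. The next lemma shows that shrinking the others can still cancel only about $\rho$.

**Lemma 1.** *Let $t$ be even and $\rho\le1/2$. Let the random label $\iota$ equal $i$ with probability $w_i$, and let $g\sim N(0,1)$ be independent of $\iota$. Put $z=\sigma_\iota g$. Suppose that numbers $a_1,\dots,a_k$ and random variables $f,e$ satisfy*
$$z+a_\iota=f+e,\qquad \|f\|_t\le\|z\|_t+8\rho\sqrt t,\qquad \|e\|_2\le3\rho .$$
*Then $|a_i|\le3\rho/\sqrt{w_i}+C\sqrt t\,(\rho/w_i)^{1/t}$ for every $i$.*

*Proof.* For real $z$ and $h$,
$$(z+h)^t-z^t-tz^{t-1}h=t(t-1)h^2\int_0^1(1-\lambda)(z+\lambda h)^{t-2}d\lambda\ \ge\ (h/8)^t,$$
because $|z+\lambda h|\ge|h|/8$ on a subset of $[0,1/2]$ of measure at least $1/4$.

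Apply this with $h=f-z=a_\iota-e$ and take expectations. Since $t-1$ is odd, $\mathrm E[z^{t-1}a_\iota]=0$. Since $\|z\|_t\le\sqrt t$,
$$8^{-t}\,\mathrm Eh^t\le \mathrm Ef^t-\mathrm Ez^t+t\,\mathrm E[z^{t-1}e]\le 8\rho\,t^{3/2}(5\sqrt t)^{t-1}+3\rho t\,\kappa_{2t-2}^{1/2}.$$
Thus $\|h\|_t\le C\sqrt t\,\rho^{1/t}$. Finally $a_i=\mathrm E[h+e\mid\iota=i]$, so $|a_i|\le w_i^{-1/t}\|h\|_t+w_i^{-1/2}\|e\|_2$. □

## 4 The Likely Subspace

Lemma 1 needs the $t$'th moment almost exactly, and a bound within a constant factor would not do. We now show that about $n^{t/2}$ samples give this precision.

We use Rudelson's theorem [21]. If $\mathrm E\,yy^T=I$, the empirical second moment matrix of $\ell$ independent copies of $y$ has expected distance at most
$$C\sqrt{\log\ell/\ell}\ \big(\mathrm E|y|^{\log\ell}\big)^{1/\log\ell}$$
from $I$ in operator norm, provided this quantity is less than 1.

**Lemma 2 (Concentration).** *Let $t=2s$ and $\beta=(4tk^2)^{-t}$. Let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors in $\mathbb R^n$, where $\ell\ge n^s(sk\log n)^{Cs}$. With probability at least $1-1/(100k)$:*

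1. *The form $(1+\beta)\kappa_t|v|^t-\frac1\ell\sum_j(g_j\cdot v)^t$ is a sum of squares.*
2. *For every unit $v$, the variable $x=g_J\cdot v$, with $J$ uniform in $\{1,\dots,\ell\}$, can be coupled with $g\sim N(0,1)$ so that $\|x-g\|_t\le4/k$.*

*Proof.* Let $S$ be the second moment matrix of $g_1^{\otimes s}$, and let $y$ be $S^{-1/2}g_1^{\otimes s}$, written in an orthonormal basis of the range of $S$. The vector $y$ has at most $n^s$ coordinates. Each is a polynomial of degree $s$ with second moment 1. By Gaussian hypercontractivity, $(\mathrm E|y|^p)^{1/p}\le(np)^{s/2}$ for $p\ge2$.

Rudelson's bound is therefore at most $C(n^s\log^{s+1}\ell/\ell)^{1/2}\le\beta/(200k)$. So with probability at least $1-1/(200k)$, the empirical version $\hat S$ of $S$ satisfies $\hat S\preceq(1+\beta)S$. Evaluating the difference at $v^{\otimes s}$ gives the first claim.

Halfspaces have VC dimension $n+1$. So with probability at least $1-1/(200k)$, for every unit $v$, the distribution function of $x$ is uniformly within $\beta$ of that of $g$. Couple $x$ and $g$ monotonically. Let $T$ clip a number to $[-R,R]$, where $R=2tk$. Then $\mathrm E|Tx-Tg|\le2R\beta$, and so
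$$\mathrm E(Tx-Tg)^t\le(2R)^t\beta=k^{-t}.$$
Every real $u$ satisfies $(u-Tu)^t\le u^t-(Tu)^t$. Hence
$$\mathrm E(g-Tg)^t\le\kappa_t-\mathrm E(Tg)^t\le\kappa_{2t}/R^t\le k^{-t}.$$
The function $(Tu)^t$ has total variation $2R^t$. Together with the first claim, this gives
$$\mathrm E(x-Tx)^t\le(1+\beta)\kappa_t-\mathrm E(Tg)^t+2\beta R^t\le3k^{-t}.$$
The triangle inequality gives the second claim. □

The idea of the main theorem is this. The true projection and the true noise are feasible in step 1, so the optimum is essentially at most the $t$-norm of the centered Gaussians. On $V^\perp$, the matrix $I-Q$ is within $\rho$ of the identity. So every direction in $V^\perp$ satisfies the hypothesis of Lemma 1.

**Theorem 1.** *Let $1/k\le\rho\le1/2$, $s\ge1$ and $m\ge n^s(sk\log n)^{Cs}/w_{\min}$. With probability at least $0.98$ over $A$, the following holds for every $E$ satisfying (1). The subspace $V$ found in step 2 has dimension at most $k/\rho\le k^2$, and*
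$$\operatorname{dist}(\mu_i,V)\le C\Big(\frac{\rho}{\sqrt{w_i}}+\sqrt s\Big(\frac\rho{w_i}\Big)^{1/(2s)}\Big)\quad\text{for every }i.$$
*In particular, $\operatorname{loss}(V)\le C\big(\rho^2k+s(\rho k)^{1/s}\big)$.*

*Proof.* With probability at least $0.98$, the fraction $\hat w_i$ of samples from component $i$ lies in $[w_i/2,2w_i]$ for every $i$, and Lemma 2 holds for the vectors $g_j$ of every component. Put
$$b=\Big(\kappa_t\sum_i\hat w_i\sigma_i^t\Big)^{1/t}\le\sqrt t .$$

Let $P$ be the projection to the orthogonal complement of the means. The pair $Q=I-P$, $F=EP$ is feasible, and for it $B(I-Q)-F=GP$. The form $|v|^t-|Pv|^t$ is a sum of squares, as one sees by expanding $(|Pv|^2+|v-Pv|^2)^s$. Substituting $Pv$ for $v$ in Lemma 2(1), we get
$$\|GP\|_{(t)}\le(1+\beta)^{1/t}b\le b+\rho .$$
So for the pair $(Q,F)$ found in step 1, the matrix $N=B(I-Q)-F$ satisfies $\|N\|_{2\to t}\le b+2\rho$.

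Let $v\perp V$ be a unit vector. Then $v=(I-Q)u$ for some $u$ with $|u|\le1/(1-\rho)\le1+2\rho$. Hence
$$Av=Nu+(Fu-Ev),\qquad \|Nu\|_t\le(1+2\rho)(b+2\rho),\qquad\|Fu-Ev\|_2\le3\rho .$$

Choose a row $J$ uniformly, and let $\iota$ be its component. Conditionally on $\iota$, couple $g_J\cdot v$ with a standard Gaussian $g$ as in Lemma 2(2). Then $g$ is independent of $\iota$, and $\sigma_\iota g+\mu_\iota\cdot v=f+e$, where
$$f=(Nu)_J+\sigma_\iota(g-g_J\cdot v),\qquad e=(Fu-Ev)_J .$$
We have $\|\sigma_\iota g\|_t=b$ and
$$\|f\|_t\le(1+2\rho)(b+2\rho)+4/k\le b+8\rho\sqrt t .$$
Lemma 1, with weights $\hat w_i$, now bounds $|\mu_i\cdot v|$. Maximizing over $v$ gives the first claim. The second follows from $\sum_iw_i^{1-1/s}\le k^{1/s}$. □

**Corollary 1.** *For every $\rho>0$, given enough samples, one can find a subspace of dimension at most $k^2$ and loss $O(\rho^2k+\log(1+\rho k))$.*

*Proof.* If $1/k\le\rho\le1/2$, take $s=\lceil\log(1+\rho k)\rceil$. Otherwise use Proposition 1. □

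## 5 After Projecting to the Subspace

In dimension $k^2$ we can afford moments of a higher order $\tau=2r$, since their cost is now a power of $k$. However, the adversary has some control over $V$. So we need a concentration bound that holds for all subspaces at once.

**Lemma 3.** *Let $\rho\ge1/k$, and suppose each component has at least $n\log n\,(rk)^{Cr}$ samples. With probability at least $0.99$, for every $D\le k^2$ and every $n\times D$ matrix $P$ with orthonormal columns, we can write $GP=N+F$ with $\|N\|_{(\tau)}\le2\sqrt\tau$ and $\|F\|_{2\to2}\le\rho$.*

*Proof.* It is enough to treat one component with $\sigma_i=1$, with failure probability $1/(100k)$, since both bounds are preserved by averaging over components.

Let $\pi(x)$ be the point nearest to $x$ in the ball of radius $R=3k^3$ in $\mathbb R^D$. Consider $|\pi(x)|^2$ and the $D^\tau$ entries of $\pi(x)^{\otimes\tau}$. These functions are bounded by $R^\tau$ and are $\tau R^\tau$-Lipschitz. Put $\eta=k^{-2\tau}/4$.

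By the standard bound on the norm of a Gaussian matrix, we may assume $\|G\|_{2\to2}^2\le1+\eta$. Then the average of $|g_j|$ is at most $2\sqrt n$. Take a net of the matrices $P$, in operator norm, of mesh $\epsilon=\eta/(4\tau R^\tau\sqrt n)$ and size at most $(3/\epsilon)^{nD}$. Apply Hoeffding's inequality with error $\eta/2$ at each point of the net. It follows that, for every $P$, the sample average of each of our functions at the points $P^Tg_j$ is within $\eta$ of its expectation.

Let $N_j=\pi(P^Tg_j)$, and let $g$ be a standard Gaussian in $\mathbb R^D$. By spherical symmetry, $\mathrm E(\pi(g)\cdot v)^\tau=\kappa|v|^\tau$ for some $\kappa\le\kappa_\tau$. The error in the empirical moment tensor, viewed as a $D^r\times D^r$ matrix, has norm at most $D^r\eta\le1$. So $\|N\|_{(\tau)}^\tau\le\kappa_\tau+1\le(2\sqrt\tau)^\tau$.

For $F=GP-N$, use $|x-\pi(x)|^2\le|x|^2-|\pi(x)|^2$ to get
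$$\|F\|_F^2\le D(1+\eta)-\mathrm E|\pi(g)|^2+\eta\le \frac{\mathrm E|g|^4}{R^2}+2D\eta\le\frac1{k^2}\le\rho^2 .\qquad\square$$

Let the columns of $P$ be an orthonormal basis of $V$. By Lemma 3, $BP=MP+H$, where $H$ lies in the symmetric convex set
$$\mathcal K=\{N+F:\ \|N\|_{(\tau)}\le2\sqrt\tau,\ \|F\|_{2\to2}\le2\rho\}.$$
The next lemma says that no element of $\mathcal K$ looks like the difference of two clusterings.

**Lemma 4.** *Let $Z$ be the difference of two matrices that have at most $k$ distinct rows each. Then $\langle Z,H'\rangle\le\delta\|Z\|_F$ for every $H'\in\mathcal K$, where $\delta=2\sqrt\tau\,k^{1/r}+2\rho\sqrt{2k}$.*

*Proof.* Write $H'=N+F$. Since $Z$ has rank at most $2k$, we have $\langle Z,F\rangle\le2\rho\sqrt{2k}\,\|Z\|_F$. Also $Z$ has at most $k^2$ distinct rows $z_a$, occurring with frequencies $p_a$. By the Hölder and Cauchy–Schwarz inequalities,
$$\langle Z,N\rangle\le\sum_ap_a^{1-1/\tau}\|Nz_a\|_\tau\le2\sqrt\tau\,\|Z\|_F\Big(\sum_ap_a^{1-1/r}\Big)^{1/2}\le2\sqrt\tau\,k^{1/r}\|Z\|_F.\qquad\square$$

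To *round* a matrix, run a polynomial-time constant-factor approximation for $k$-means on its rows [15], and replace each row by its center. Step 3 is the following procedure.

**Algorithm.**

(a) Let $Y$ be the rounding of $BP$.

(b) Find $\hat H\in\mathcal K$ minimizing $\|BP-Y-\hat H\|_F^2$ to within an additive error of 1.

(c) Replace $Y$ by the rounding of $BP-\hat H$.

(d) After $O(\log k)$ repetitions of (b) and (c), output $\hat M=YP^T$. Group together the samples whose rows in $\hat M$ are equal.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $m\ge n\log n\,(rk)^{Cr}/w_{\min}$. The algorithm runs in time polynomial in $m$, $n^s$ and $k^r$. Its output has at most $k$ distinct rows, and with probability at least $0.97$,*
$$\|\hat M-M\|_F^2\le C\big(\rho^2k+s(\rho k)^{1/s}+rk^{2/r}\big).$$

*Proof.* The matrix $MP$ has at most $k$ distinct rows. So rounding increases the distance to $MP$ by at most a constant factor. After step (a), this distance is at most $C\|H\|_F\le Ck\|H\|_{2\to2}\le Ck\delta$.

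Let $Z=MP-Y$ at the start of a repetition, so that $BP-Y=Z+H$. Since $H$ is feasible in step (b),
$$\|Z+H-\hat H\|_F^2\le\|Z\|_F^2+1 .$$
Expanding and applying Lemma 4, we get
$$\|H-\hat H\|_F^2\le2\langle Z,\hat H-H\rangle+1\le4\delta\|Z\|_F+1 .$$
Now $BP-\hat H=MP+(H-\hat H)$. So step (c) takes the error $R=\|Z\|_F$ to at most $C_1\sqrt{\delta R+1}$, for a constant $C_1\ge1$. As $\delta\ge1$, the error halves while it exceeds $8C_1^2\delta$, and it stays below this value afterwards.

Finally, $\|\hat M-M\|_F^2=\|Y-MP\|_F^2+\sum_i\hat w_i\operatorname{dist}(\mu_i,V)^2$, and Theorem 1 bounds the last sum. □

**Corollary 2.** *Let the weights be equal.*

1. *For every $\rho$, separation (5) suffices to classify 99% of the samples, using $(nk)^{O(\log k)}$ samples and time. Both terms in (5) are necessary.*
2. *Fix $s$ and $\epsilon>0$, and let $k^{-1+\epsilon}\le\rho\le1/2$. Then separation $C_{s,\epsilon}(\rho\sqrt k+(\rho k)^{1/(2s)})$ suffices, using $n^s\operatorname{poly}(k,\log n)$ samples and polynomial time.*

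*Proof.* Let $\Delta$ be the separation. Call row $j$ *bad* if $|\hat M_j-M_j|\ge\Delta/2$. The fraction of bad rows is $\beta\le4\|\hat M-M\|_F^2/\Delta^2$.

Each center is at distance less than $\Delta/2$ from at most one mean. If a mean has no such center, all its rows are bad, so there are at most $2\beta k$ such means. As there are at most $k$ centers, at most $2\beta k$ means have two or more. These account for at most a $4\beta$ fraction of the rows. So at most a $5\beta$ fraction of the rows is misclassified.

For the second claim, take $r=\lceil2s/\epsilon\rceil$. For the first, take $s=r=\lceil\log k\rceil$, after raising $\rho$ to $1/k$ if necessary. If $\rho>1/2$, round instead the best rank $k$ approximation $B_k$ of $B$, which satisfies $\|B_k-M\|_F^2\le8k\|B-M\|_{2\to2}^2=O(\rho^2k)$.

For necessity, take unit variances and orthogonal means of a common length. If this length is $c\rho\sqrt k$, the adversary can choose $E=-M$. If it is $c\sqrt{\log k}$, then even without noise the Bayes classifier errs with probability tending to 1 as $k$ grows. Indeed, it picks the mean having the largest inner product with the sample, and the maximum of $k-1$ independent standard Gaussians is about $\sqrt{2\log k}$. □

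## 6 The Hidden Subspace

Our lower bounds use an adversary who treats the samples independently. A *noisy version* of a random vector $X$ is a vector $X+e$, on the same probability space, with $\mathrm E\,ee^T\preceq(\rho^2/4)I$. By the law of large numbers, $m$ independent copies satisfy (1) with probability tending to 1.

Let $k=2d$. Let $Z$ be uniform on the $k$ vectors of length $\Delta$ along the coordinate axes of $\mathbb R^d$, and let $X_0=Z+g$ with $g$ an independent standard Gaussian. For an $n\times d$ matrix $U$ with orthonormal columns, let $\mathcal F_U$ be the law of $UX_0+g^\perp$, where $g^\perp$ is an independent standard Gaussian on the orthogonal complement of the columns of $U$. This is an equal mixture of $k$ unit Gaussians with separation $\sqrt2\Delta$.

Suppose $U$ is uniformly random and $V$ is an independent subspace of dimension at most $n/10$. The expected squared length of the projection of a mean to $V$ is at most $\Delta^2/10$. By Markov's inequality,
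$$\Pr\big(\operatorname{loss}(V)\ge\Delta^2/2\big)\ge4/5. \tag{6}$$

Write $W_2$ for the quadratic Wasserstein distance. Symmetry spreads the cost of a coupling evenly over all directions.

**Lemma 5.** *Suppose $W_2(X_0,X_1)\le\rho\sqrt d/2$. Let $X_2$ be obtained from $X_1$ by a uniformly random signed permutation of the coordinates. Then $UX_2+g^\perp$ is a noisy version of $\mathcal F_U$.*

*Proof.* Apply the same random signed permutation to both members of an optimal coupling. The law of $X_0$ does not change. The second moment matrix of the difference becomes a multiple of the identity, and its trace is at most $\rho^2d/4$. □

We also use a transportation inequality. Call a probability measure $\nu$ on $\mathbb R$ *tame* if its density with respect to $N(0,1)$ lies in $[1/2,3/2]$. For tame $\nu$, every $d$, and every probability measure $\nu'$ on $\mathbb R^d$,
$$W_2(\nu',\nu^{\otimes d})^2\le C\,\mathrm{KL}(\nu'\,\|\,\nu^{\otimes d})\le C\chi^2(\nu'\,\|\,\nu^{\otimes d}). \tag{7}$$
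Indeed, the Gaussian logarithmic Sobolev inequality is stable under bounded changes of density [13] and under products, and it implies the first inequality [4]. For $\nu=N(0,1)$, one may take $C=2$.

### 6.1 Unlimited samples

**Theorem 3.** *Consider any algorithm that outputs a subspace of dimension at most $n/10$, given any number of samples from a noisy version of a mixture.*

1. *For some equal mixture of $k$ unit Gaussians, its loss is $\Omega(\rho^2k+\log(1+\rho k))$ with probability at least $4/5$.*
2. *For some mixture of at most $k$ distributions with covariance $I$, its loss is $\Omega(\rho^2k+\rho k)$ with probability at least $4/5$.*

*Proof.* For the first claim, we make $N(0,I_n)$ a noisy version of $\mathcal F_U$ for every $U$, and apply (6). If $\Delta^2=\rho^2d/4$, take $e=-UZ$. If $\Delta^2=\log(1+\rho d/2)$, note that
$$\chi^2(X_0\,\|\,g)=\mathrm E\exp(Z\cdot Z')-1=(\cosh\Delta^2-1)/d,$$
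where $Z'$ is an independent copy of $Z$. By (7),
$$W_2(X_0,g)\le\frac{2\sinh(\Delta^2/2)}{\sqrt d}\le\frac{\exp(\Delta^2)-1}{\sqrt d}=\frac{\rho\sqrt d}2 ,$$
so Lemma 5 applies. Use the larger of these two values of $\Delta$.

For the second claim, it remains to obtain the term $\rho k$. Put $\ell=d-1$ and $\Delta^2=\rho\ell$. The observed vector has $n$ independent coordinates $g_j+\Delta\xi_j$. Here $g_j\sim N(0,1)$, and independently $\xi_j$ equals $1$ or $-1$ with probability $1/(2\ell)$ each, and $0$ otherwise.

Fix a hidden random list of $\ell$ distinct coordinates. Inspect their $\xi_j$ in order, stopping at the first nonzero one. Label the sample by this coordinate and its sign, with one extra label for the case that none is found.

Given the label, the coordinates are independent. Those inspected have variance 1, and the others have mean 0 and variance $1+\rho$. Define the clean sample by dividing the latter by $\sqrt{1+\rho}$. Each component then has covariance $I$, and $\mathrm E\,ee^T\preceq(\sqrt{1+\rho}-1)^2I\preceq(\rho^2/4)I$.

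At least half of the weight is on means of length $\Delta$ along the hidden coordinates. The observed law does not depend on the list. As in (6), the loss is at least $\Delta^2/4$ with probability at least $4/5$. □

### 6.2 Matching moments

From now on $t=2s$ is fixed, and constants may depend on it. We show that the adversary can make the first $t+1$ moments exactly Gaussian when $\Delta^t$ is as large as $c\rho k$.

Write $\Phi_\nu(\theta)=\int\exp(\theta\cdot x)\,d\nu(x)$. Write $\equiv$ for equality of power series up to and including degree $t+1$. For a polynomial $R$, let $\|R\|$ be the Euclidean norm of its coefficients.

**Lemma 6.** *Let $\nu$ be tame. Let $R$ be a polynomial on $\mathbb R^d$ of degree at most $t+1$, with $R(0)=0$ and $\|R\|\le c$. Then there is a probability measure $\nu'$, whose density with respect to $\nu^{\otimes d}$ lies in $[1/2,3/2]$, such that*
$$\Phi_{\nu'}\equiv(1+R)\,\Phi_{\nu^{\otimes d}},\qquad W_2(\nu',\nu^{\otimes d})\le C\|R\| .$$
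*The constants do not depend on $d$ or $\nu$.*

*Proof.* Let $f$ be a polynomial of degree at most $t+1$, and take norms under $\nu^{\otimes d}$. We first show that
$$\sum_i\|\partial_if\|_2^2\le C\|f\|_2^2,\qquad\|f\|_2\le C\|f\|_1. \tag{8}$$

In one variable, comparison with the Gaussian gives $\mathrm E(f')^2\le C\operatorname{Var}f$ and $\mathrm Ef^4\le C(\mathrm Ef^2)^2$. In $d$ variables, expand $f$ in products of the orthonormal polynomials $\phi_a$ of $\nu$. Each term involves at most $t+1$ variables, so $\sum_i\mathrm E\operatorname{Var}_{x_i}f\le(t+1)\|f\|_2^2$. This gives the first bound in (8).

For the second, write $f=f_0+h$, where $h=\sum_{a\ge1}\phi_a(x_d)f_a$ and the $f_a$ do not depend on $x_d$. For a suitable constant $K$,
$$\mathrm E_{x_d}f^4\le f_0^4+8f_0^2\,\mathrm E_{x_d}h^2+3\,\mathrm E_{x_d}h^4\le\Big(f_0^2+K\sum_{a\ge1}f_a^2\Big)^2 .$$
Hence $\|f\|_4^2\le\|f_0\|_4^2+K\sum_{a\ge1}\|f_a\|_4^2$. Since $\deg f_a\le\deg f-a$, induction on $d$ gives $\|f\|_4^2\le K^{\deg f}\|f\|_2^2$. Now use $\|f\|_2^3\le\|f\|_1\|f\|_4^2$.

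By Cauchy–Schwarz and repeated use of (8), we have $|\mathrm E[R(\partial)f]|\le C\|R\|\,\|f\|_1$. The Hahn–Banach theorem then gives a function $\psi$ with $|\psi|\le C\|R\|\le1/2$ and $\mathrm E[\psi f]=\mathrm E[R(\partial)f]$ for all such $f$. Taking $f=1$ shows that $\nu'=(1+\psi)\nu^{\otimes d}$ is a probability measure.

The identity $R(\partial)\exp(\theta\cdot x)=R(\theta)\exp(\theta\cdot x)$ gives the claim about $\Phi_{\nu'}$, and (7) gives the claim about $W_2$. □

We apply this lemma twice. The first application makes the main correction, separately in each coordinate. The second removes a much smaller remainder.

**Lemma 7.** *Let $1/k\le\rho\le1/2$ and $\Delta\le c(\rho k)^{1/t}$. There is a random vector $X_2$ in $\mathbb R^d$ with the following properties.*

1. *For every $U$, the vector $UX_2+g^\perp$ is a noisy version of $\mathcal F_U$.*
2. *The moments of $X_2$ up to degree $t+1$ are those of $N(0,I_d)$.*
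3. *The density $L$ of $X_2$ with respect to $N(0,I_d)$ satisfies $\mathrm E\,L(g)^2\le\exp(2k)$.*

*Proof.* Put $\lambda=\max\{\Delta^2,\Delta^t\}\le2c^2\rho d$ and $y_i=(\cosh(\Delta\theta_i)-1)/d$. Then $\Phi_Z=1+\sum_iy_i$.

The truncation of $y_i$ to degree $t+1$ has norm at most $C\lambda/d$. So Lemma 6 in one dimension gives a tame $\nu$ with
$$\Phi_\nu(\theta_i)\equiv(1-y_i)\exp(\theta_i^2/2),\qquad W_2(\nu,N(0,1))\le C\lambda/d .$$

Next define $R$, of degree at most $t+1$, by
$$1+R\equiv\Big(1+\sum_iy_i\Big)^{-1}\prod_i(1-y_i)^{-1}.$$
As a series in the $y_i$, the right side has no linear term, and its coefficients up to degree $s$ are bounded by $C$. So a monomial in $\theta$ that involves exactly $j$ variables has coefficient at most $C\lambda d^{-\max\{j,2\}}$ in absolute value. There are at most $Cd^j$ such monomials. Summing over $j$ gives $\|R\|\le C\lambda/d$.

Apply Lemma 6 to $\nu$ and $R$. Let $g'$ have the resulting law and be independent of $Z$, and put $X_1=Z+g'$. Then $\Phi_{X_1}\equiv\exp(|\theta|^2/2)$. If $c$ is small enough,
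$$W_2(X_0,X_1)\le\sqrt d\;W_2(N(0,1),\nu)+C\|R\|\le C\lambda/\sqrt d\le\rho\sqrt d/2 .$$
Let $X_2$ be as in Lemma 5. The first two properties follow.

The density of $X_1$, and hence that of $X_2$, is at most $(3/2)^{d+1}$ times the density of $X_0$. So $\mathrm E\,L(g)^2\le(3/2)^{2d+2}\exp(\Delta^2)\le\exp(2k)$. □

The displacement constructed here lies in a fixed subspace of dimension $d$, and its length has fourth moment $O(k^2)$. By Chebyshev's inequality, independent copies satisfy (1) with probability $0.99$ as soon as $m\ge Ck^6$.

### 6.3 Statistical queries

The oracle $\mathrm{VSTAT}(m)$ of [11] is the usual model for averages computed from $m$ samples. Given $\psi:\mathbb R^n\to[0,1]$ with expectation $p$, it returns some number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 4.** *For each $s\ge1$ there is $c>0$ with the following property. Let $1/k\le\rho\le1/2$, $\Delta\le c(\rho k)^{1/(2s)}$ and*
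$$1\le m\le c\Big(\frac{n}{k^2(k+\log(qn))}\Big)^{s+1}.$$
*Consider an algorithm that makes at most $q$ queries to $\mathrm{VSTAT}(m)$ and outputs a subspace of dimension at most $n/10$. Then for some $U$, some noisy version of $\mathcal F_U$ and some valid oracle, its loss is at least $\Delta^2/2$ with probability at least $3/4$.*

*Proof.* Use the noisy version given by Lemma 7. Its density with respect to $N(0,I_n)$ is $L(U^Tx)$. The Hermite decomposition of $L$ has the form $L=1+\sum_{j\ge t+2}L_j$. Take $\epsilon=1/(2k)$. Gaussian hypercontractivity and Jensen's inequality give
$$\sum_j\epsilon^j\|L_j\|_2^2\le\|L\|_{1+\epsilon}^2\le(\mathrm EL^2)^{2\epsilon}\le\exp(2).$$

Let $\chi(U,U')=\mathrm E[L(U^Tx)L(U'^Tx)]-1$, where $x\sim N(0,I_n)$. This is always at most $\exp(2k)$. If $\|U^TU'\|_{\rm op}\le\alpha\le\epsilon$, the Hermite expansion gives
$$\chi(U,U')\le\sum_{j\ge t+2}\alpha^j\|L_j\|_2^2\le\exp(2)\,(2k\alpha)^{t+2}.$$
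Take $\alpha^2=C(k+\log(qn))/n$ with $C$ large. If $c$ is small enough, then $\alpha\le\epsilon$ and the last bound is at most $1/(4m)$. For independent uniform $U$ and $U'$, concentration on the sphere and a union bound over two $1/4$-nets give
$$\Pr(\|U^TU'\|_{\rm op}>\alpha)\le2\cdot9^{k}\exp(-n\alpha^2/8).$$

Fix a query $\psi$. Let $p_0$ be its expectation under $N(0,I_n)$, and $p_U$ its expectation under the noisy mixture. If $p_0\in\{0,1\}$, then $p_U=p_0$. Otherwise, if $p_0$ is not a valid answer for $U$, then
$$p_0(1-p_0)\le p_U(1-p_U)+|p_U-p_0|\le2m(p_U-p_0)^2 .$$

Let $S$ be the set of such $U$ for which $p_U-p_0$ has a given sign, and suppose its measure $\omega$ is positive. Average over $S$ and apply Cauchy–Schwarz, using $\operatorname{Var}\psi\le p_0(1-p_0)$ under $N(0,I_n)$. This gives
$$\frac1{2m}\le\mathrm E_{U,U'\in S}\,\chi(U,U')\le\frac1{4m}+\frac{2\cdot9^k\exp(2k-n\alpha^2/8)}{\omega^2}.$$
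Since $m\le n^{s+1}$, it follows that $\omega\le1/(200q)$.

Now run the algorithm, answering each query with its $p_0$. The queries and the output are then independent of $U$. With probability at least $0.99$ over $U$, all the answers are valid. Combining this with (6) and averaging over $U$ completes the proof. □

## 7 Remarks

Theorem 4 shows that very little noise changes the complexity of the problem. Fix $0<\epsilon<1/2$, and take $\rho=k^{-1+\epsilon}$, $n=k^6$ and separation $\log k$. Without noise, the mixture can be learned in polynomial time [19]. With noise, it can still be classified, by Corollary 2. But Theorem 4 applies for every fixed $s$ once $k$ is large. So no statistical query algorithm with polynomially many queries and polynomial $m$ finds the means.

Theorem 3 applies to all algorithms, whereas Theorem 4 is confined to statistical queries. The sample sizes in Theorems 1 and 4 are sharp in the exponent of $n$, and we have not optimized their dependence on $k$.

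When $\rho\le1/k$, spectral projection has constant loss and our computational lower bound disappears. The classification step still takes time $k^{O(\log k)}$ at separation $O(\sqrt{\log k})$. We do not know whether polynomial time is possible throughout this range of $\rho$.

## References

[1] P. Awasthi, V. Chatziafratis, X. Chen, and A. Vijayaraghavan. Adversarially robust low dimensional representations. arXiv:1911.13268.

[2] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012.

[3] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[4] S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

[5] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

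[6] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[7] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057.

[8] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[9] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*, 2018.

[10] T. d'Orsi, P. Kothari, G. Novikov, and D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. In *FOCS*, 2020.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64, 2017.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

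[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.*, 46, 1987.

[14] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

[15] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

[16] P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

[17] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. In *FOCS*, 2010.

[18] G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15, 2015.

[19] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[20] T. Pittas and A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. Preprint, 2024.

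[21] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

[22] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. System Sci.*, 68, 2004.
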